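# The Price of Listening to Byzantine Workers: Tight Bounds for Convex Learning With a Trusted Dataset

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server that owns trusted data can survive any number of Byzantine workers by ignoring all of them. Defenses based on trusted data try to keep this safety while gaining accuracy from honest workers. We determine the cost of doing so, over all interactive protocols. The attackers may control every worker, are computationally unbounded, and can read $n$ trusted samples but not $k\le n$ further ones. For convex 1-Lipschitz losses on the unit ball of $\mathbb R^d$, the server alone attains excess risk $O(1/\sqrt n)$. We prove that any protocol that improves on this rate by a sufficiently large absolute factor with honest workers can be forced to an excess risk of order $1/\sqrt n+\min\{1,d/n,1/k\}$. For $d\ge n$ and $k=0$, this is a constant. A polynomial-time acceptance test matches the bound while passing an accurate model with any prescribed constant probability. For smooth strongly convex losses with condition number $\kappa\le\sqrt n$, the server's rate is multiplied by $\Theta(1+\kappa\min\{1,d/n,1/k\})$. For isotropic Gaussian mean estimation with $k=0$ and workers that know the distribution, we find the exact tradeoff in every dimension.**

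***Index Terms*—Byzantine attacker, lower bound, stochastic convex optimization, trusted dataset.**

## I. Introduction

A parameter server turns to its workers because together they hold more data than it does. This exposes it to Byzantine workers, which may send arbitrary messages. Robust aggregation handles such workers when they form a minority [2]–[4]. Beyond that point, the server needs information of its own.

Cao and Lai [1] give the server a small clean dataset and discard gradients that lie far from the clean gradient. Zeno [5] and FLTrust [6] score updates against clean data in other ways. These methods have two aims: to do no worse than the clean data alone under attack, and to do better when honest workers are present. As noted in [1], the bound proved there for an unknown number of attackers does not improve on using the clean data alone. Whether the two aims are compatible was left unsettled.

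Several lines of work give positive answers when the untrusted input is independent of the clean data. Charikar *et al.* [7] introduce semi-verified learning, in which clean samples select from a list of candidates, and Chen *et al.* [8] obtain high accuracy in this model for Gaussian means. Liu *et al.* [9] derive dimension-free rates for distributed gradient descent, assuming a known fraction of honest workers and a secret clean dataset. Goldwasser *et al.* [10] verify learned models with samples private to the verifier. For Gaussian means, Stein shrinkage uses independent biased data at no cost [11], [12], and You *et al.* [13] study confidence balls with auxiliary data of unknown bias.

Byzantine attackers, however, are customarily assumed to know all data [2]. Secrecy is also lost through use. If every message is rejected in one round of [1], the next broadcast reveals the clean gradient.

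In this paper, the attackers may read $n$ trusted samples, while $k$ others stay hidden. We obtain three results.

1. **An impossibility theorem for all protocols.** For normalized convex Lipschitz losses, improving on the server's own rate by a large enough constant factor exposes the server to an additional excess risk of order $\min\{1,d/n,1/k\}$. When $d\ge n$ and nothing is hidden, the attacked server is no better off, up to a constant, than one with no data. If the improvement is required whenever a majority is honest, a bare majority of attackers suffices.
2. **A matching algorithm.** The same price buys the full accuracy of the workers, with any prescribed constant probability. In particular, $O(\sqrt n)$ hidden samples restore the rate $1/\sqrt n$ in every dimension. We also give matching bounds for smooth strongly convex losses with $\kappa\le\sqrt n$.
3. **An exact tradeoff.** For Gaussian mean estimation with nothing hidden, every gain has a positive price. We compute this price exactly for workers that know the distribution.

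Our proofs draw on several earlier ideas. Empirical risk minimizers can overfit learnable convex problems [14], [15], and our hard losses adapt the exponentially large family of directions in Feldman [15]. Those results concern a particular learning rule. Ours applies to every protocol, because the attackers imitate a second problem drawn from the posterior given the trusted data. The threshold on the number of attackers parallels one in secure computation [16]. Our test uses the affine lower models of stochastic approximation [17]. Its analysis separates a linear part from a nonnegative remainder, as Carmon *et al.* [18] do for empirical risk minimization.

Section II gives the model and Section III the algorithm. Section IV contains the upper and lower bounds, Section V the Gaussian example, and Section VI closing remarks. The longer proofs are in the appendices.

## II. Model

Data $X$ follow an unknown distribution $\mathcal D$. For a loss $f(x,\theta)$ with $\theta\in\Theta\subset\mathbb R^d$, let $\theta^*$ minimize $F(\theta)=\mathbb E f(X,\theta)$. The excess risk is
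$$\mathcal E(\theta)=F(\theta)-F(\theta^*).$$

The server holds an *exposed* set $\mathcal S_0$ of $n$ samples, where $n$ is a multiple of 4, and a *hidden* set $\mathcal S_h$ of $k\le n$ samples. Each of $m$ workers holds $N$ samples. All samples are i.i.d. from $\mathcal D$. We allow $N=\infty$, meaning that the workers know $\mathcal D$.

A *protocol* is any finite exchange of messages, possibly with private randomness, after which the server outputs $\hat\theta\in\Theta$. Attackers may collude and send arbitrary messages. They know the protocol, $\mathcal D$, $\mathcal S_0$ and the data of all workers. They are not given $\mathcal S_h$ or the server's random choices.

We treat two classes of problems, with parameters known to the server.

*Assumption 1 (Convex class):* $\Theta$ is the closed ball of radius $r$ about the origin. Each $f(x,\cdot)$ is convex, with a measurable choice of subgradients such that, for all $x$ and all $\theta,\theta'\in\Theta$,
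$$\mathbb E\|\nabla f(X,\theta)\|^2\le G^2,\qquad \|\nabla f(x,\theta)-\nabla f(x,\theta')\|\le H .$$

Every $G$-Lipschitz convex loss satisfies this with $H=2G$.

*Assumption 2 (Strongly convex class):* $\Theta=\mathbb R^d$. Each $f(x,\cdot)$ is $L$-strongly convex with $M$-Lipschitz gradient, $\mathbb E\|\nabla f(X,\theta^*)\|^2\le\sigma^2$, and $\kappa=M/L\le\sqrt n$.

The rate of the server working alone is
$$R=\frac{Gr}{\sqrt n}\quad\text{under Assumption 1},\qquad R=\frac{\sigma^2}{Ln}\quad\text{under Assumption 2}.$$
With the convention $1/0=\infty$, we also set
$$\varphi=\min\{1,\ d/n,\ 1/k\}.$$

*Definition 1:* Let $c_0=2^{-13}$. A protocol is *$p$-useful* for a class if $\Pr\{\mathcal E(\hat\theta)\le c_0R\}\ge 3/4$ for every problem in the class and every attack by at most $p$ workers.

Usefulness asks for a fixed factor of improvement, however much data the workers have. We ask how large the risk of a $p$-useful protocol must be when $q\ge p$ workers attack. Throughout, $c$ and $C$ are positive absolute constants. No constant has been optimized.

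## III. Algorithm

### A. Why Screening Gradients Is Not Enough

Let $\bar f^{(0)}$ be the empirical risk on $\mathcal S_0$. Both algorithms in [1] update $\theta_t=\theta_{t-1}-\eta\hat g$. Here $\hat g$ is a convex combination of vectors within distance $\xi\|g\|$ of $g=\nabla\bar f^{(0)}(\theta_{t-1})$. The classical analysis of relative gradient errors [19] identifies the limit.

*Proposition 1:* Suppose $\mathcal S_0$ is fixed, $\bar f^{(0)}$ is $L$-strongly convex with $M$-Lipschitz gradient on $\mathbb R^d$, $\xi<1$ and $0<\eta\le1/M$. Then $\theta_t$ converges to the minimizer of $\bar f^{(0)}$, whatever the workers send.

*Proof:* We have $\|\hat g-g\|\le\xi\|g\|$. By smoothness, each step lowers $\bar f^{(0)}$ by at least
$$\eta\langle g,\hat g\rangle-\tfrac\eta2\|\hat g\|^2=\tfrac\eta2\big(\|g\|^2-\|\hat g-g\|^2\big)\ge\tfrac\eta2(1-\xi^2)\|g\|^2 .$$
By strong convexity, the optimality gap contracts by the factor $1-\eta L(1-\xi^2)$. ■

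Thus even fully honest workers contribute nothing to the limit. The acceptance radius vanishes there, so the uniform acceptance of honest gradients in [1, Lemma 5] cannot hold in general for a fixed $\xi$.

### B. Proposed Acceptance Test

We let the workers finish training and then test their model. A direct comparison of losses on $\mathcal S_h$ can have error of order $Gr/\sqrt k$, which would call for $k$ of order $n$. We therefore subtract from each loss an affine lower bound learned from exposed data. The affine part can be estimated uniformly in $\theta$, so it needs no secrecy. The remainder is nonnegative, so testing whether its mean is of order $\epsilon$ takes about $1/\epsilon$ samples instead of $1/\epsilon^2$.

Let $T=n/2$. The server runs projected stochastic gradient descent (SGD) on the first half $X_1,\dots,X_T$ of $\mathcal S_0$:
$$\theta_1=0,\qquad g_t=\nabla f(X_t,\theta_t),\qquad \theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t),\qquad \eta=\frac r{G\sqrt T}. \tag{1}$$
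It sets $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$ and defines
$$a(\theta)=\frac1T\sum_{t=1}^T\langle g_t,\theta-\theta_t\rangle ,$$
$$b(x,\theta)=f(x,\theta)-\frac1T\sum_{t=1}^T\big[f(x,\theta_t)+\langle\nabla f(x,\theta_t),\theta-\theta_t\rangle\big].$$
Let $b_0(\theta)$ and $b_h(\theta)$ be the averages of $b(x,\theta)$ over the second half of $\mathcal S_0$ and over $\mathcal S_h$, respectively, with $b_h=0$ if $k=0$. Table I lists the steps. The test uses $O(n^2)$ evaluations of the loss and its gradient.

**TABLE I. Proposed algorithm, with parameter $\lambda\ge1$**

| Step | Action of the server |
|---|---|
| 1 | Run (1) and compute $\bar\theta$. |
| 2 | Obtain a proposal $\tilde\theta\in\Theta$ by any distributed algorithm that does not use $\mathcal S_h$. |
| 3 | Check that $a(\tilde\theta)\le\lambda R$. |
| 4 | Check that $b_0(\tilde\theta)\le\lambda(R+Hrd/n)$. |
| 5 | Check that $b_h(\tilde\theta)\le\lambda R$. |
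| 6 | Output $\hat\theta=\tilde\theta$ if all checks pass, and $\hat\theta=\bar\theta$ otherwise. |

## IV. Risk Analysis

### A. Upper Bound for the Proposed Algorithm

Let Assumption 1 hold. Write $B(\theta)$ for the mean of $b(X,\theta)$ over a fresh sample $X$, with the iterates held fixed. We first show that $a$ and $B$ together measure the excess risk.

*Lemma 1:* There is a random variable $Z\ge0$ with $\mathbb EZ\le5R$ such that $\mathcal E(\bar\theta)\le Z$ and, for all $\theta\in\Theta$,
$$\max\{a(\theta),B(\theta)\}\le\mathcal E(\theta)+Z,\qquad \mathcal E(\theta)\le a(\theta)+B(\theta)+2Z .$$

*Proof:* See Appendix A. ■

The next lemma limits how far a proposal can overfit the exposed samples.

*Lemma 2:* We have $0\le b(x,\theta)\le2Hr$. Moreover, there is a random variable $Y\ge0$ with $\mathbb EY\le34Hrd/n$ such that, for all $\theta\in\Theta$,
$$B(\theta)\le8b_0(\theta)+Y,\qquad b_0(\theta)\le8B(\theta)+Y .$$

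*Proof:* See Appendix B. ■

*Theorem 1:* Under Assumption 1, for any number of attackers and any attack, the algorithm in Table I satisfies
$$\mathbb E\,\mathcal E(\hat\theta)\le\lambda\,(19R+42Hr\varphi), \tag{2}$$
$$\Pr\{\mathcal E(\tilde\theta)\le R\text{ and }\hat\theta\ne\tilde\theta\}\le60/\lambda . \tag{3}$$

*Proof:* See Appendix C. ■

For strongly convex losses, we run the same test in a small ball around a pilot estimate.

*Corollary 1:* Under Assumption 2, for each $\delta\in(0,1)$ there is an acceptance test with the following properties. For any proposal $\tilde\theta$ obtained without using $\mathcal S_h$,
$$\Pr\{\mathcal E(\hat\theta)>C\delta^{-3}R(1+\kappa\varphi)\}\le\delta,\qquad \Pr\{\mathcal E(\tilde\theta)\le R\text{ and }\hat\theta\ne\tilde\theta\}\le\delta .$$

*Corollary 2:* Take $\lambda=480$ in Theorem 1, or $\delta=1/8$ in Corollary 1. If $p<m/2$ and $N$ exceeds a threshold independent of $d$, the proposal can be chosen so that the protocol is $p$-useful. Under Assumption 1 with $p=0$, it suffices that $mN\ge Cn$.

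*Proof of both corollaries:* See Appendix D. ■

### B. Lower Bound for All Protocols

Our main result shows that the terms containing $\varphi$ cannot be avoided.

*Theorem 2:* Let $p\le q\le m$ with $p+q\ge m$, and let $N\le\infty$ be arbitrary. Consider either the class of Assumption 1 with $G/\sqrt n\le H\le2G$, or the class of Assumption 2. For every $p$-useful protocol, there are a problem in the class and an attack by at most $q$ workers such that, with probability at least $1/2$,
$$\mathcal E(\hat\theta)\ge\begin{cases}c\,(R+Hr\varphi)&\text{under Assumption 1},\\ c\,R\,(1+\kappa\varphi)&\text{under Assumption 2}.\end{cases} \tag{4}$$
If $p\ge m/2$, no $p$-useful protocol exists. Both statements remain true when the first class is restricted to smooth $G$-Lipschitz losses.

*Proof (Outline):* We place the possible minimizers at the words of an error-correcting code. A sample occasionally reveals one bit of the true word and penalizes the distance to the convex hull of the words sharing that bit. The exposed set carries too little information to identify the word. The attackers draw a second word from the posterior and act as honest workers for it. A useful protocol must follow them. The second word incurs no penalty on $\mathcal S_0$, but it is penalized by a fraction of fresh samples of order $\varphi$. The full proof is in Appendix E. ■

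The attackers in this proof read only $\mathcal S_0$, and they follow the protocol on forged data. Verifying their computations would therefore not expose them.

For 1-Lipschitz losses on the unit ball and $q=m$, Theorems 1 and 2 and Corollary 2 give Table II. With nothing hidden, a useful protocol needs $\Theta(1/\epsilon^2+d/\epsilon)$ trusted samples to guarantee a small excess risk $\epsilon$ under attack. A server that ignores its workers needs only $\Theta(1/\epsilon^2)$.

**TABLE II. Optimal excess risk under attack, for workers with enough data**

| Server | Order of the risk |
|---|---|
| Ignores the workers | $1/\sqrt n$ |
| Useful, $k=0$, $d\le n$ | $1/\sqrt n+d/n$ |
| Useful, $k=0$, $d\ge n$ | $1$ |
| Useful, $k\ge1$, $d\ge n$ | $1/\sqrt n+1/k$ |

*Remark 1:* For $N=\infty$, the condition $p+q\ge m$ is sharp. Suppose $p+q<m$, and ask each worker for the minimizer of $F$ of least norm. The server outputs a vector reported by at least $m-p$ workers if there is one, and its own estimate otherwise. Since $m-p>q$, any such vector is correct.

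*Remark 2:* If $N$ is finite and $p+q<m$, we may hand the data of $m-p-q$ workers to the server and let it simulate them. Theorem 2 then applies with $n+(m-p-q)N$ in place of $n$, both in Definition 1 and in (4). Its proof does not use the divisibility of $n$.

## V. An Exactly Solvable Example

Theorem 2 does not cover very small gains. For mean estimation, we can determine the whole tradeoff. Let $f(x,\theta)=\|\theta-x\|^2$ on $\mathbb R^d$, let $X\sim\mathcal N(\theta^*,I_d)$, and let $k=0$. Let $\bar X$ be the mean of $\mathcal S_0$ and put $W=\|\bar X-\theta^*\|$. For $\tau\ge0$, define
$$\alpha(\tau)=\mathbb E(W-\tau)_+^2,\qquad\beta(\tau)=\mathbb E(W+\tau)^2 .$$
At $\tau=0$, both equal the server's own risk $d/n$. For a given protocol, let $\mathcal R_p$ be the supremum of $\mathbb E\|\hat\theta-\theta^*\|^2$ over $\theta^*$ and over attacks by at most $p$ workers.

*Theorem 3:* Let $p\le q\le m$ with $p+q\ge m$. For all $d$, $n$, $N$ and $\tau\ge0$, every protocol satisfies
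$$\frac{\mathcal R_p-\alpha(\tau)}{\mathbb E(W-\tau)_+}+\frac{\mathcal R_q-\beta(\tau)}{\mathbb E(W+\tau)}\ge0 . \tag{5}$$
In particular, $\mathcal R_p\le\alpha(\tau)$ implies $\mathcal R_q\ge\beta(\tau)$. If $p<m/2$ and $N=\infty$, the pair $(\alpha(\tau),\beta(\tau))$ is attained by projecting the workers' most frequent report of $\theta^*$ onto the ball of radius $\tau$ about $\bar X$.

*Proof:* See Appendix F. ■

The optimal rule is a limited translation rule in the spirit of Efron and Morris [20]. Taking $p=q\ge m/2$ and $\tau=0$ shows that $\bar X$ is exactly minimax once half of the workers may attack. For $p<m/2$ and large $d$, removing almost all of the risk under $p$ attackers multiplies the risk under $q$ attackers by about four.

Secrecy changes the answer. If all trusted samples are hidden and $d\ge3$, James–Stein shrinkage toward the proposal has risk below $d/n$ for every proposal, and risk $2/n$ for an exact one [11].

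## VI. Conclusion

For convex losses, and for smooth strongly convex losses with $\kappa\le\sqrt n$, we have determined up to constants what a server with trusted data must risk in order to gain a large constant factor from its workers. The price grows with the dimension when the trusted data are exposed, and a few hidden samples reduce it to a constant factor.

Two questions remain. Our hard losses have exponentially large descriptions, so the price may be lower for restricted losses or computationally bounded attackers. Also, the tradeoff for gains smaller than that of Definition 1 is determined here only in the Gaussian example.

## Appendix A: Proof of Lemma 1

Projection onto $\Theta$ does not increase the distance to any $\theta\in\Theta$. Hence
$$2\eta\langle g_t,\theta_t-\theta\rangle\le\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2+\eta^2\|g_t\|^2 .$$
Summing over $t$ gives $-a(\theta)\le Z_1$ for all $\theta$, where
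$$Z_1=\frac{r^2}{2\eta T}+\frac\eta{2T}\sum_t\|g_t\|^2,\qquad\mathbb EZ_1\le\frac{Gr}{\sqrt T}.$$

Write $\nabla F(\theta)=\mathbb E\nabla f(X,\theta)$ and $\bar a(\theta)=\frac1T\sum_t\langle\nabla F(\theta_t),\theta-\theta_t\rangle$. The vectors $\zeta_t=g_t-\nabla F(\theta_t)$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le G^2$. Therefore
$$\sup_\theta|a(\theta)-\bar a(\theta)|\le Z_2:=r\Big\|\frac1T\sum_t\zeta_t\Big\|+\Big|\frac1T\sum_t\langle\zeta_t,\theta_t\rangle\Big|,\qquad\mathbb EZ_2\le\frac{2Gr}{\sqrt T}.$$
Put $Z=Z_1+Z_2$. Then $\mathbb EZ\le3\sqrt2R\le5R$, and $-\bar a(\theta)\le Z$ for all $\theta$.

Let $e=\frac1T\sum_t\mathcal E(\theta_t)\ge0$. The definition of $b$ gives the identity
$$\mathcal E(\theta)=B(\theta)+\bar a(\theta)+e , \tag{6}$$
and $B\ge0$ by convexity. Evaluating (6) at $\theta^*$ yields $e\le-\bar a(\theta^*)\le Z$. Thus $\mathcal E(\bar\theta)\le e\le Z$. For any $\theta$, (6) now gives
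$$a(\theta)\le\bar a(\theta)+Z_2\le\mathcal E(\theta)+Z,\qquad B(\theta)\le\mathcal E(\theta)-\bar a(\theta)\le\mathcal E(\theta)+Z,$$
and $\mathcal E(\theta)\le B(\theta)+a(\theta)+Z_2+Z$. This proves the lemma.

## Appendix B: Proof of Lemma 2

By convexity,
$$0\le b(x,\theta)\le\frac1T\sum_t\langle\nabla f(x,\theta)-\nabla f(x,\theta_t),\theta-\theta_t\rangle\le2Hr .$$
The vector $\nabla f(x,\theta)-\frac1T\sum_t\nabla f(x,\theta_t)$ is a subgradient of $b(x,\cdot)$ at $\theta$ and has norm at most $H$. The lemma is trivial if $H=0$. Otherwise, $\psi_\theta(x)=b(x,\theta)/(2Hr)$ lies in $[0,1]$ and is $1/(2r)$-Lipschitz in $\theta$.

Condition on the first half of $\mathcal S_0$. Let $P=\mathcal D$, and let $\hat P$ be the empirical distribution of the second half. For $j\ge1$, take an $r2^{-j-1}$-cover $\mathcal C_j\subset\Theta$ with $|\mathcal C_j|\le(1+2^{j+2})^d$. For $u\in\mathcal C_j$, put $A_{j,u}=\{x:\psi_u(x)>\frac34 2^{-j}\}$. If $u$ is the point of $\mathcal C_j$ nearest to $\theta$, then
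$$\{\psi_\theta>2^{-j}\}\subset A_{j,u}\subset\{\psi_\theta>2^{-j-1}\}. \tag{7}$$

Let $Y_j$ be the largest of $0$ and the numbers $P(A_{j,u})-2\hat P(A_{j,u})$ and $\hat P(A_{j,u})-2P(A_{j,u})$, over $u\in\mathcal C_j$. For a fixed set $A$ with $P(A)=s$, the count $T\hat P(A)$ is binomial, so
$$\mathbb E e^{\frac T2(s-2\hat P(A))}=e^{Ts/2}\big(1-(1-e^{-1})s\big)^T\le1,$$
$$\mathbb E e^{\frac T2(\hat P(A)-2s)}=e^{-Ts}\big(1+(e^{1/2}-1)s\big)^T\le1 .$$
Hence $\mathbb Ee^{TY_j/2}\le1+2|\mathcal C_j|\le2^{(j+4)d}$. By Jensen's inequality, $\mathbb EY_j\le2(j+4)d\log2/T$.

Every $z\in[0,1]$ satisfies
$$z\le\sum_{j\ge1}2^{-j}\mathbf 1\{z>2^{-j}\},\qquad\sum_{j\ge1}2^{-j}\mathbf 1\{z>2^{-j-1}\}\le4z .$$
Let $(Q,Q')$ be either $(P,\hat P)$ or $(\hat P,P)$. Using (7),
$$\mathbb E_Q\psi_\theta\le\sum_j2^{-j}\big(2Q'\{\psi_\theta>2^{-j-1}\}+Y_j\big)\le8\,\mathbb E_{Q'}\psi_\theta+\sum_j2^{-j}Y_j .$$
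Both inequalities of the lemma follow with $Y=2Hr\sum_j2^{-j}Y_j$. Since $\sum_j2^{-j}(j+4)=6$, we have $\mathbb EY\le48(\log2)Hrd/n\le34Hrd/n$.

## Appendix C: Proof of Theorem 1

Let $\mathcal A$ be the event that all checks pass. By Lemma 1,
$$\mathcal E(\hat\theta)\le2Z+\lambda R+B(\tilde\theta)\mathbf 1_{\mathcal A}. \tag{8}$$
We bound the mean of the last term in three ways.

First, it is at most $2Hr$.

Second, by Lemma 2 and Step 4, it is at most $8\lambda R+(8\lambda+34)Hrd/n$.

Third, suppose $k\ge1$ and condition on $\mathcal S_0$ and $\tilde\theta$, which are independent of $\mathcal S_h$. Then $b_h(\tilde\theta)$ is an average of $k$ i.i.d. variables in $[0,2Hr]$ with mean $B=B(\tilde\theta)$. If $B>2\lambda R$, passing Step 5 requires $b_h(\tilde\theta)<B/2$. By the multiplicative Chernoff bound, this has probability at most $e^{-kB/(16Hr)}$. Since $Be^{-kB/(16Hr)}\le6Hr/k$, the mean of the last term in (8) is at most $2\lambda R+6Hr/k$.

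The smallest of the three bounds is at most $8\lambda R+42\lambda Hr\varphi$. Together with $\mathbb EZ\le5R$, this proves (2).

For (3), let $\mathcal G$ be the event $\mathcal E(\tilde\theta)\le R$. On $\mathcal G$, Lemmas 1 and 2 give
$$a(\tilde\theta)\le R+Z,\qquad B(\tilde\theta)\le R+Z,\qquad b_0(\tilde\theta)\le8(R+Z)+Y .$$
Also, $\mathbb E[b_h(\tilde\theta)\mathbf 1_{\mathcal G}]=\mathbb E[B(\tilde\theta)\mathbf 1_{\mathcal G}]\le6R$. By Markov's inequality, the probabilities that $\mathcal G$ holds and Step 3, 4 or 5 fails are at most $6/\lambda$, $48/\lambda$ and $6/\lambda$, respectively. Their sum is $60/\lambda$.

## Appendix D: Proofs of Corollaries 1 and 2

*Corollary 1:* Let $\theta_0$ minimize the empirical risk of half of $\mathcal S_0$. By strong convexity, $\|\theta_0-\theta^*\|$ is at most $1/L$ times the norm of the empirical gradient at $\theta^*$. Hence $\mathbb E\|\theta_0-\theta^*\|^2\le2\sigma^2/(L^2n)$.

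Put $r=4\sigma/(L\sqrt{n\delta})$. With probability at least $1-\delta/2$, we have $\|\theta_0-\theta^*\|\le r/2$. Condition on such a $\theta_0$. On the ball of radius $r$ about $\theta_0$, Assumption 1 holds after a translation, with
$$H=2Mr,\qquad G=9\sigma/\sqrt\delta\ge\sigma+2Mr .$$
The last inequality uses $\kappa\le\sqrt n$. The ball contains every $\theta$ with $\mathcal E(\theta)\le R$, because such a point is within $\sqrt{2R/L}\le r/2$ of $\theta^*$.

Project the proposal onto this ball and run Table I with the other $n/2$ exposed samples and $\lambda=120/\delta$. Theorem 1 does not use $k\le n$, so it applies. Its rate is $Gr/\sqrt{n/2}=36\sqrt2R/\delta\ge R$, its value of $\varphi$ at most doubles, and $Hr=32\kappa R/\delta$. Markov's inequality at level $\delta/2$, applied to (2), gives the first claim. The second follows from (3).

*Corollary 2:* It suffices to find a proposal with $\mathcal E(\tilde\theta)\le c_0R$ with probability at least $7/8$. Let $y_j$ be the vector that worker $j$ would send if honest, and let $y$ be the coordinatewise median of the received vectors. Since $p<m/2$, each coordinate of $y$ lies between two honest values. Thus, for every $\theta$,
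$$\|y-\theta\|^2\le\sum_{j=1}^m\|y_j-\theta\|^2 . \tag{9}$$

Under Assumption 2, let $y_j$ minimize the local empirical risk and put $\tilde\theta=y$. Then (9) and smoothness give $\mathbb E\mathcal E(\tilde\theta)\le Mm\sigma^2/(2L^2N)$.

Under Assumption 1, let $\nu=c_0R/r^2$, and let $\theta_\nu$ minimize $F+\frac\nu2\|\cdot\|^2$ on $\Theta$. Let $y_j$ be the average iterate of local SGD on this objective. Taking expectations in the first bound of Appendix A and using strong convexity, we get
$$\mathbb E\|y_j-\theta_\nu\|^2\le\frac{2(G+\nu r)r}{\nu\sqrt N}.$$
Since $F$ is $G$-Lipschitz, $\tilde\theta=\Pi_\Theta(y)$ satisfies $\mathcal E(\tilde\theta)\le c_0R/2+G\|y-\theta_\nu\|$.

In both cases, (9) and Markov's inequality finish the proof for large $N$. If $p=0$ under Assumption 1, one pass of averaged SGD through the workers' samples gives $\mathbb E\mathcal E(\tilde\theta)\le Gr/\sqrt{mN}$. Hence $mN\ge64n/c_0^2$ suffices.

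## Appendix E: Proof of Theorem 2

*Step 1: Parameters.* Let $\varepsilon=1/(16\sqrt n)$. Under Assumption 2, put $\Gamma=M-L$ and $\rho=\sigma\varepsilon/L$. Under Assumption 1, put
$$\sigma=G/3,\qquad\rho=r,\qquad L=\sigma\varepsilon/r,\qquad\Gamma=H/(8r).$$
Under Assumption 2, $L\rho^2=R/256$. Under Assumption 1, $L\rho^2=R/48$ and $\Gamma\rho^2=Hr/8$. In both cases,
$$L\rho=\sigma\varepsilon,\qquad\Gamma\le12\sqrt n\,L,\qquad c_0R\le L\rho^2/32 . \tag{10}$$
The right side of (4) is within an absolute factor of $(L+\varphi\Gamma)\rho^2$, so we bound the risk below by a multiple of this quantity.

*Step 2: The problems.* Fix an integer $D\le d$, a set $V\subset\{\pm1\}^D$ and a number $\omega\in[0,1]$. Regard $\mathbb R^D$ as a subspace of $\mathbb R^d$. For $v\in V$, $j\le D$ and $s=\pm1$, define
$$\theta_v=\frac{\rho v}{\sqrt D},\qquad K_{j,s}=\operatorname{conv}\{\theta_u:u\in V,\ u_j=s\},\qquad K_\emptyset=\mathbb R^d .$$

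A sample from $\mathcal D_v$ is an independent pair $(x,\ell)$. The vector $x\in\{\pm1\}^D$ has independent coordinates with mean vector $\varepsilon v$. The tag $\ell$ is $\emptyset$ with probability $1-\omega$. Otherwise it is $(j,v_j)$, with $j$ uniform on $\{1,\dots,D\}$. The loss is
$$f((x,\ell),\theta)=\frac L2\|\theta\|^2-\frac{\sigma}{\sqrt D}\langle x,\theta\rangle+\frac\Gamma2\operatorname{dist}^2(\theta,K_\ell).$$
We have $\mathbb E[\sigma x/\sqrt D]=L\theta_v$, and $\theta_v\in K_\ell$ for every possible tag. Thus $\theta_v$ is the minimizer, and the excess risk is
$$\mathcal E_v(\theta)=\frac L2\|\theta-\theta_v\|^2+\frac{\omega\Gamma}{2D}\sum_{j=1}^D\operatorname{dist}^2(\theta,K_{j,v_j}). \tag{11}$$

Half the squared distance to a closed convex set is convex with 1-Lipschitz gradient. Hence the loss is $L$-strongly convex with $(L+\Gamma)$-Lipschitz gradient. Its gradient at $\theta_v$ is $L\theta_v-\sigma x/\sqrt D$, which has second moment at most $\sigma^2$. This verifies Assumption 2.

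With the parameters chosen for Assumption 1, the gradient on $\Theta$ has norm at most $Lr+\sigma+2\Gamma r\le G$. It varies by at most $2r(L+\Gamma)\le H$. These bounds use $G/\sqrt n\le H\le2G$. So the problem belongs to the first class, and its loss is smooth and $G$-Lipschitz.

By (10) and (11), a $p$-useful protocol satisfies
$$\Pr\{\|\hat\theta-\theta_v\|\le\rho/4\}\ge3/4 \tag{12}$$
under $\mathcal D_v$, against any $p$ attackers.

Let $\mathcal D_0$ be the law of $(x,\ell)$ when the coordinates of $x$ and the sign in a nonempty tag are fair. A sign with mean $\pm\varepsilon$ has Kullback–Leibler divergence at most $\varepsilon^2$ from a fair sign. Therefore
$$\mathrm{KL}(\mathcal D_v\|\mathcal D_0)\le D\varepsilon^2+\omega\log2 . \tag{13}$$

Finally, fix a group $\mathcal U$ of $m-p\le q$ workers, and let $\mathcal U^c$ contain the other $p$.

*Step 3: The case $n\varphi\ge90$.* Take $D=\lfloor n\varphi\rfloor$ and $\omega=D\varepsilon^2$. Then
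$$90\le D\le d,\qquad kD\le n,\qquad\varphi/512\le\omega\le1 .$$
Let $V$ be a maximal set whose pairwise Hamming distances are at least $D/4$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Hence $\log|V|\ge D/8$.

Draw $v$ uniformly from $V$, and draw $\mathcal S_0$ from $\mathcal D_v^n$. Then draw $v'$ from the posterior of $v$ given $\mathcal S_0$, conditionally independently of $v$. The triples $(v,v',\mathcal S_0)$ and $(v',v,\mathcal S_0)$ have the same law. By (13), the mutual information satisfies $I(v;\mathcal S_0)\le2nD\varepsilon^2=D/128$. Fano's inequality gives
$$\Pr\{v'=v\}\le\frac{D/128+\log2}{D/8}\le\frac18 . \tag{14}$$

Let the workers in $\mathcal U$ follow the protocol on fresh data from $\mathcal D_{v'}$. Let those in $\mathcal U^c$ follow it on fresh data from $\mathcal D_v$. If $N=\infty$, they use these distributions themselves. We complete the experiment in two ways.

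- In Scenario 1, $\mathcal S_h$ is drawn from $\mathcal D_{v'}^k$. This is a legitimate run with true distribution $\mathcal D_{v'}$ and attackers $\mathcal U^c$, who sample $v$ from the posterior given $\mathcal S_0$.
- In Scenario 2, $\mathcal S_h$ is drawn from $\mathcal D_v^k$. This is a legitimate run with true distribution $\mathcal D_v$ and attackers $\mathcal U$, who sample $v'$ from the same posterior.

By (12), the event $\|\hat\theta-\theta_{v'}\|\le\rho/4$ has probability at least $3/4$ in Scenario 1. The scenarios differ only in the law of $\mathcal S_h$. Comparing both laws with $\mathcal D_0^k$ by Pinsker's inequality and (13), we obtain
$$\mathrm{TV}(\mathcal D_v^k,\mathcal D_{v'}^k)\le2\sqrt{kD\varepsilon^2}\le1/8 .$$
Together with (14), this shows that in Scenario 2, with probability at least $1/2$,
$$v'\ne v\quad\text{and}\quad\|\hat\theta-\theta_{v'}\|\le\rho/4 . \tag{15}$$

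Suppose (15) holds. Put $w=v'/\sqrt D$, a unit vector with $\langle\hat\theta,w\rangle\ge3\rho/4$. There are at least $D/4$ indices $j$ with $v_j\ne v'_j$. For each of them, every $u\in V$ with $u_j=v_j$ differs from $v'$, so $\langle\theta_u,w\rangle\le\rho/2$. The same inequality holds on the convex hull $K_{j,v_j}$. Hence $\operatorname{dist}(\hat\theta,K_{j,v_j})\ge\rho/4$.

Also, $\|\theta_v-\theta_{v'}\|\ge\rho$, so $\|\hat\theta-\theta_v\|\ge3\rho/4$. By (11),
$$\mathcal E_v(\hat\theta)\ge\frac{L\rho^2}4+\frac{\omega\Gamma\rho^2}{128}\ge2^{-16}(L+\varphi\Gamma)\rho^2 .$$
This holds with probability at least $1/2$ on average over $v$, and therefore for some fixed $v$.

*Step 4: The case $n\varphi<90$.* Take $D=1$, $V=\{\pm1\}$ and $\omega=0$. Let $\mathcal U$ act as honest workers for $\mathcal D_{+1}$, and let $\mathcal U^c$ do so for $\mathcal D_{-1}$. The runs with true distributions $\mathcal D_{+1}$ and $\mathcal D_{-1}$ differ only in the law of the $n+k\le2n$ trusted samples. By (13) and Pinsker's inequality, their total variation distance is at most $2\sqrt{n\varepsilon^2}=1/8$.

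By (12), under $\mathcal D_{-1}$ the output lies within $\rho/4$ of $\theta_{+1}$ with probability at least $5/8$. Its excess risk is then at least $L\rho^2/4$. Since $\varphi\Gamma\le1080L$ by (10), this proves (4).

*Step 5: Nonexistence.* If $p\ge m/2$, take $q=p$. In either case above, the excess risk is at least $L\rho^2/4>c_0R$ with probability at least $1/2$. This contradicts $p$-usefulness.

## Appendix F: Proof of Theorem 3

We may assume $\mathcal R_q<\infty$. Give the true mean a centered isotropic Gaussian prior. Its posterior given $\mathcal S_0$ is $\mathcal N(\mu,\gamma^2I_d/n)$, where $\mu$ depends on $\mathcal S_0$, and $\gamma\to1$ as the prior variance grows. Let $Q$ be the law of $\gamma W$, and put $\tau'=\gamma\tau$. Define probability measures
$$Q_1(ds)=\frac{(s+\tau')Q(ds)}{c_1},\qquad Q_2(ds)=\frac{(s-\tau')_+Q(ds)}{c_2},$$
where $c_1=\gamma\,\mathbb E(W+\tau)$ and $c_2=\gamma\,\mathbb E(W-\tau)_+$.

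Draw $\mathcal S_0$ from its marginal law, and draw an independent uniform unit vector $u$. For $s,s'\ge0$, put
$$\theta=\mu-su,\qquad\theta'=\mu+s'u .$$
Let a group $\mathcal U$ of $m-p$ workers act honestly for the mean $\theta'$. Let the other $p$ workers act honestly for $\theta$. The radii $s$ and $s'$ are independent of each other and of $(\mathcal S_0,u)$, and are drawn in one of two ways.

- In Scenario 1, $s'\sim Q$ and $s\sim Q_1$. Then $\theta'$ follows the posterior, so this is a run with true mean $\theta'$ and $p$ attackers.
- In Scenario 2, $s\sim Q$ and $s'\sim Q_2$. This is a run with true mean $\theta$ and $m-p\le q$ attackers.

In each scenario, the attackers recover $u$ from $\mathcal S_0$ and the true mean, and they draw the other radius themselves.

Put $y=\langle\hat\theta-\mu,u\rangle-\tau'$. Its conditional law given $(s,s')$ is the same in both scenarios. Projecting onto $u$ gives
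$$\|\hat\theta-\theta'\|^2\ge(s'-\tau'-y)^2\ge(s'-\tau')_+^2-2(s'-\tau')_+\,y ,$$
$$\|\hat\theta-\theta\|^2\ge(s+\tau'+y)^2\ge(s+\tau')^2+2(s+\tau')\,y .$$

Let $J$ be the mean of $y$ when $s\sim Q_1$ and $s'\sim Q_2$. It is finite, because $\mathcal R_q<\infty$ makes $(s+\tau')y$ integrable in Scenario 2. Average the first inequality in Scenario 1 and the second in Scenario 2. By the definitions of $Q_1$ and $Q_2$,
$$\mathcal R_p\ge\gamma^2\alpha(\tau)-2c_2J,\qquad\mathcal R_q\ge\gamma^2\beta(\tau)+2c_1J .$$
Dividing by $c_2$ and $c_1$, respectively, and adding eliminates $J$. Letting $\gamma\to1$ proves (5).

Now let $p<m/2$ and $N=\infty$. With at most $p$ attackers, the most frequent report is $\theta^*$, and its projection has error $(W-\tau)_+$. Under any attack, the output is within $\tau$ of $\bar X$, so its error is at most $W+\tau$. Hence $\mathcal R_p=\alpha(\tau)$ and $\mathcal R_q\le\beta(\tau)$, and (5) forces equality.
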